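# How Far Can the Cutoff Move? Minimax Rates in the Regression Discontinuity Model with Distorted Running Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao (2025) evaluates a counterfactual regression discontinuity cutoff by translating the observed response of the running variable. On a bounded support, the overlap needed for such a translation cannot hold. We find the minimax rate without it, jointly in the sample size $n$ and the size $\Delta$ of a small cutoff move. We assume compactly supported marginal densities with $s$ bounded derivatives, bounded outcomes with regression functions of bounded variation, a control group that covers the policy group, and a treated share bounded away from zero. The densities may vanish, and the response is unrestricted. Uniform root-$n$ estimation of the effect on the treated is possible exactly when $\Delta=O(n^{-\gamma})$, where $\gamma=1/2,\,1/4,\,1/6$ for $s=1,2,3$, and $\gamma=7/48$ for every $s\ge4$. The ceiling arises because the estimand translates the data twice, and the two losses of overlap compound. We also obtain the rate under monotone responses and the order of the widest identified set. The minimax rates are attained by estimators that use no bandwidth and do not require $s$.

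## 1 Introduction

A regression discontinuity design (RDD) identifies a treatment effect at the cutoff that was actually used (Lee, 2008). The effect of a different cutoff depends on how units would adjust their running variable to it. Liao (2025) handles this adjustment through translation invariance: if the cutoff rises by $\Delta$, a unit with baseline value $x$ behaves as a unit at $x-\Delta$ behaves now, with its choice shifted up by $\Delta$. Together with a conditional parallel trend, this yields a formula for the counterfactual average effect on the treated (ATT). Liao's Theorem 3 states that a kernel estimator of this formula is root-$n$ consistent when the densities and regressions are twice differentiable and the densities are bounded away from zero on compact supports.

Three questions remain. First, the formula uses responses at $x-\Delta$ and outcomes at $r+\Delta$, and on a compact support some of these points are never observed. How much is then identified? Second, how large can $\Delta$ be before the root-$n$ rate is lost? Third, do stronger smoothness or shape restrictions extend that range? We answer all three for bounded outcomes with regressions of bounded variation and compactly supported marginal densities with $s$ bounded derivatives. We retain overlap between the two groups and a lower bound on the treated share.

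To answer the first question, we show that smoothness supplies a substitute for overlap. Translation by $\Delta$ can raise the probability of a set from $u$ to at most a constant multiple of $\Delta^s+\Psi(u)$, where
$$\Psi(u)=u+\Delta^2u^{1/3}+\Delta^4u^{1/5}+\cdots$$
has one term for each even integer below $s$. Because the ATT involves two translations, the widest identified set is much wider than $\Delta^s$ when $s$ is large. Its width is a power of $\Delta$ with exponent close to $2\sqrt{s+1}-1$.

To answer the second, we prove that the minimax absolute error is of order
$$n^{-1/2}+\Delta^s+\Psi(\Delta^{s+1})+\Psi(\Psi(1/n)).$$
For $s=2$ this is $n^{-1/2}+\Delta^2$, so the cutoff can move by order $n^{-1/4}$. That rate is unchanged if Liao's smoothness conditions on the joint density and the regressions are added.

To answer the third, we show that monotonicity of the response removes the term $\Delta^s$ and nothing else. The last term contains $\Delta^{8/3}n^{-1/9}$ once $s\ge3$. Hence no number of density derivatives, with or without monotonicity, extends the root-$n$ range past $n^{-7/48}$. These are worst-case statements, and the exponent $7/48$ is specific to regressions of bounded variation. For twice differentiable regressions we prove that a ceiling still exists, but we do not locate it.

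**Literature.** Dong and Lewbel (2015) and Angrist and Rokkanen (2015) extrapolate RDD effects with the running variable held fixed. Imai, Nishida and Okamoto (2026) allow it to respond, using randomized cutoffs. The estimand studied here is due to Liao (2025).

Each translation is a shift intervention (Díaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013), and weak overlap is known to slow estimation (Khan and Tamer, 2010). Khan, Saveski and Ugander (2023) and Koo et al. (2026) bound effects outside the region of overlap using Lipschitz regressions. A recent preprint (arXiv:2612.45279) gives minimax rates across a fixed gap in overlap. Schindl, Shen and Kennedy (2024) track how the minimax risk depends on the size of an exponential tilt. To our knowledge, the rates above, which come from the zeros of smooth densities and from composing two translations, are new.

Our estimators build on matching (Abadie and Imbens, 2006) and minimax linear weights (Donoho, 1994; Armstrong and Kolesár, 2021). The translation inequality uses the standard sublevel-set argument (see Carbery, Christ and Wright, 1999). It is related to the inequalities for smooth functions of Ghisi and Gobbino (2013) and Yomdin (2013). The lower bounds use Le Cam's two-point method.

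## 2 Econometric Framework

There are two periods and two groups. In the policy group ($Z=1$), the running variable is $X$ in period 0 and $R$ in period 1, with laws $P_0$ and $P_1$. The outcomes are $Y_0$ and $Y_1$. A unit is treated in period 1 if $R\ge c$, where $c\in(0,1)$ is fixed. In the control group ($Z=0$), we observe a baseline $X\sim\tilde P_0$ and the change $W=Y_1-Y_0$.

Let $Q(\cdot\mid x)$ be the *response*, that is, the law of $R$ for a policy-group unit with baseline $x$. Put
$$m_0(x)=\mathbb E[Y_0\mid X=x,Z=1],\quad m_1(r)=\mathbb E[Y_1\mid R=r,Z=1],\quad g(x)=\mathbb E[W\mid X=x,Z=0].$$
These structural objects are defined on the whole line, although the data reveal them only on the supports.

Let $\mu$ be the law of $X-\Delta$ in the policy group, and let $M(dx,dr)=\mu(dx)Q(dr\mid x)$. For a finite signed measure $H$ on $\mathbb R^2$, define
$$\nu_H(E)=H\{r\ge c,\ r+\Delta\in E\},\qquad \lambda_H(E)=H\{r\ge c,\ x+\Delta\in E\}.$$
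Then $\nu=\nu_M$ and $\lambda=\lambda_M$ describe the period-1 and baseline values of the units treated under the cutoff $c+\Delta$. Liao's formula is
$$ATT=\frac ND,\qquad N=\int m_1\,d\nu-\int(m_0+g)\,d\lambda,\qquad D=\nu(\mathbb R).\tag{2.1}$$

We take (2.1) as the definition of the target. Its causal reading requires, besides parallel trends and translation invariance, that $m_1$ not change with the cutoff and that the untreated outcome be mean independent of the counterfactual running variable given $X$. All our examples satisfy these conditions.

Let $\|\varphi\|_V$ be the supremum of $|\varphi|$ plus the total variation of $\varphi$. For an integer $s\ge1$, let $\mathcal C_s(U)$ contain the nonnegative functions on $U$ whose derivatives of orders $0,\dots,s-1$ are bounded by $L$, the last being $L$-Lipschitz.

**Assumption 2.1 (Smooth marginals).** $P_0$ has a density $f_0\in\mathcal C_s(\mathbb R)$. The restriction of $P_1$ to $[c,\infty)$ has a density $f_1\in\mathcal C_s([c,\infty))$. Both vanish outside $[0,1]$.

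**Assumption 2.2 (Outcomes and groups).** The outcomes, $m_0$ and $m_1$ take values in $[0,1]$, and $g$ takes values in $[-1,1]$. Moreover, $\|m_0\|_V,\|m_1\|_V,\|g\|_V\le L$, $\;P_0\le L\tilde P_0$, and $D\ge1/L$.

Let $\mathcal P_s$ be the class of models satisfying both assumptions. It allows the density of $R$ to jump at the cutoff, and it imposes no continuity on $Q$. Let $\mathcal P_s^\uparrow$ be the subclass with *monotone response*: $Q([r,\infty)\mid x)$ is nondecreasing in $x$ for every $r$.

Throughout, $L\ge L_0(s,c)$ and $0\le\Delta\le\Delta_0(s,c)\le1$, with $L_0$ sufficiently large and $\Delta_0$ sufficiently small. Constants $C$, and those implied by $\asymp$, depend only on $(s,c,L)$.

### 2.1 Identification Limits

**Why overlap cannot be assumed.** If the support of $P_0$ is bounded below and $\Delta>0$, then $\mu$ puts mass outside it. A positive lower bound on the densities does not help. For example, let $X$ and $R$ be independent and uniform on $[0,1]$, let $Q$ be constant in $x$, and let all observed outcomes be zero. Liao's Assumptions 3.2 and 3.3 hold. Yet for $0<\Delta\le1-c$,
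$$ATT=\frac1{1-c}\int_1^{1+\Delta}m_1(r)\,dr,$$
about which the data are silent. A root-$n$ theorem at a fixed $\Delta$ therefore needs some further condition.

**A substitute for overlap.** Let $\mathcal A$ be the set of even integers $a$ with $0\le a<s$, and define
$$\Psi(u)=\sum_{a\in\mathcal A}\Delta^au^{1/(a+1)},\qquad \kappa_s=\min_{a\in\mathcal A}\Big(a+\frac{s+1}{a+1}\Big),$$
with $\Delta^0=1$. Note that $\Psi(\Delta^{s+1})\asymp\Delta^{\kappa_s}$.

**Lemma 2.1.** *Under Assumption 2.1, every Borel set $E$ satisfies $P_0(E+\Delta)\le C\{\Delta^s+\Psi(P_0(E))\}$.*

The term indexed by $a$ corresponds to a zero of $f_0$ of order $a$. Odd orders are absent because a density is nonnegative.

**Theorem 1.** *The supremum of $|ATT-ATT'|$ over observationally equivalent pairs of models is of order $\Delta^s+\Delta^{\kappa_s}$ in $\mathcal P_s$, and of order $\Delta^{\kappa_s}$ in $\mathcal P_s^\uparrow$.*

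The first values of $\kappa_s$ are $2,\ 3,\ 10/3,\ 11/3$. Taking $a+1$ to be the odd integer nearest to $\sqrt{s+1}$ shows that $\kappa_s=2\sqrt{s+1}-1+O(s^{-1/2})$.

## 3 Estimation and Minimax Properties

We observe independent random samples of $4n$ policy-group units and $n$ controls, with $n\ge2$. We take three disjoint folds from the policy group, of sizes $2n-1$, $n$ and $n$. For a finite signed measure $\sigma$ on the line, let $\|\sigma\|_K=\sup_I|\sigma(I)|$, where $I$ ranges over all intervals.

**Balancing weights.** Given $\sigma$ and points $V_1,\dots,V_n$, the *balancing weights for $\sigma$* are the unique minimizer in
$$B(\sigma,V)^2=\min_{w\in\mathbb R^n}\Big\{\Big\|\sum_iw_i\delta_{V_i}-\sigma\Big\|_K^2+\sum_iw_i^2\Big\}.\tag{3.1}$$
For discrete $\sigma$, this is a quadratic program.

**Estimating $M$ with an unrestricted response.** Let $\hat\mu$ be the empirical law of $X_i-\Delta$ in fold 2. Sort fold 1 by baseline. Its $n-1$ even-ranked values cut the line into cells $I_1,\dots,I_n$. Each cell contains one odd-ranked unit, denoted $(X_j^*,R_j^*)$. Set
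$$\hat M=\sum_j\hat\mu(I_j)\,\delta_{(X_j^*,R_j^*)}.$$

**Estimating $M$ with a monotone response.** Take the first $n$ units of fold 1, and let $\alpha_i$ be the balancing weights for $\hat\mu$ at their baselines. Set $\hat M=\sum_i\alpha_i\delta_{(X_i,R_i)}$.

**Estimating the ATT.** Put $\hat\nu=\nu_{\hat M}$, $\hat\lambda=\lambda_{\hat M}$ and $\hat D=\hat\nu(\mathbb R)$. Let $w^{(1)}$ balance $\hat\nu$ at the values $R_i$ in fold 3. Let $w^{(2)}$ and $w^{(3)}$ balance $\hat\lambda$ at the baselines of fold 3 and of the controls, respectively. Set
$$\hat N=\sum_iw_i^{(1)}Y_{i1}-\sum_iw_i^{(2)}Y_{i0}-\sum_iw_i^{(3)}W_i.$$
The estimator $\widehat{ATT}$ is the smallest minimizer of $|\hat N-t\hat D|$ over $t\in[-2,2]$. It uses neither $s$ nor $L$.

### 3.1 Minimax Properties

Let $\mathcal R_n(\mathcal P)=\inf_T\sup_{\mathcal P}\mathbb E|T-ATT|$, where $T$ ranges over all estimators. Define
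$$r_n=n^{-1/2}+\Psi(\Delta^{s+1})+\Psi(\Psi(1/n)).$$
Expanding the composition gives
$$\Psi(\Psi(u))\asymp\sum_{a,b\in\mathcal A}\Delta^{a+b/(a+1)}\,u^{1/((a+1)(b+1))}.\tag{3.2}$$

**Theorem 2.** *Uniformly in $n\ge2$ and $0\le\Delta\le\Delta_0$,*
$$\mathcal R_n(\mathcal P_s)\asymp r_n+\Delta^s,\qquad\mathcal R_n(\mathcal P_s^\uparrow)\asymp r_n.$$
*The corresponding versions of $\widehat{ATT}$ attain these rates. The lower bound $r_n$ holds even if $P_0$ and $Q$ are known and $m_1$ is nondecreasing.*

*Proof.* The upper bounds are Lemma A.6. The lower bounds follow from Lemmas A.7 and A.8, (3.2) and (A.4). ∎

**Corollary 3.1.** *Along a sequence $\Delta_n\le\Delta_0$, the minimax risk is $O(n^{-1/2})$ if and only if $\Delta_n=O(n^{-\gamma})$, with $\gamma$ as follows.*

| | $s=1$ | $s=2$ | $s=3$ | $s\ge4$ |
|---|---|---|---|---|
| Unrestricted response | $1/2$ | $1/4$ | $1/6$ | $7/48$ |
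| Monotone response | $1/4$ | $1/6$ | $3/20$ | $7/48$ |

We next restore Liao's smoothness conditions. Let $\mathcal P_s^{\rm sm}\subset\mathcal P_s$ require two more properties. The joint density of $(X,R)$ has continuous partial derivatives up to order $s$, bounded by $L$. The functions $m_0,m_1,g$ have two continuous derivatives on $\mathbb R$, bounded by $L$.

**Proposition 3.1.** *For $s\le3$, $\mathcal R_n(\mathcal P_s^{\rm sm})\asymp n^{-1/2}+\Delta^s$. For every $s$, $\mathcal R_n(\mathcal P_s^{\rm sm})\ge C^{-1}\Delta^4n^{-1/3}$, so the root-$n$ rate requires $\Delta=O(n^{-1/24})$.*

Thus, at the level of smoothness Liao assumes, the conditions on the joint density and the second derivatives of the regressions do not improve the rate.

### 3.2 Confidence Intervals

Put $\omega=\Delta^s$ when the class is $\mathcal P_s$, and $\omega=\Delta^{s+1}$ when it is $\mathcal P_s^\uparrow$. In both cases the minimax rate is $r_n+\omega$.

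**Proposition 3.2.** *Let $0<\alpha\le1/4$. In either class, $\widehat{ATT}\pm C(r_n+\omega)/\alpha$ has uniform coverage at least $1-\alpha$. Every interval with uniform coverage $1-\alpha$ has worst-case expected length at least $C^{-1}(r_n+\omega)$.*

In particular, outside the ranges in Corollary 3.1, no bootstrap interval can combine uniform validity with expected length uniformly $O(n^{-1/2})$.

## 4 Illustration: A Least Favorable Design

This section explains the exponent $7/48$ informally. Lemma A.7 gives the full construction.

Suppose that $f_0$ and $f_1$ each have a double zero, and that the response preserves ranks. An interval $E$ of width about $n^{-1/3}$ next to the zero of $f_1$ is likely to contain no observation, so a jump of $m_1$ cannot be located within it. The units that the new cutoff moves into $E$ imitate units now in $E-\Delta$. Those units have mass $v\asymp\Delta^2n^{-1/3}$, which by itself would permit moves of order $n^{-1/12}$.

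Now let their baselines lie next to the zero of $f_0$, where they occupy an interval of width $v^{1/3}$. Their imitators start a distance $\Delta$ away, where the density is of order $\Delta^2$. The counterfactual mass of $E$ is therefore of order
$$\Delta^2v^{1/3}=\Delta^{8/3}n^{-1/9}.$$
This equals $n^{-1/2}$ at $\Delta=n^{-7/48}$. Both densities can be infinitely differentiable, which is why more derivatives do not help.

## A Proofs

Write $\|\sigma\|$ for the total mass of $|\sigma|$, and $|E|$ for Lebesgue measure. The function $\Psi$ is concave and increasing, with $\Psi(0)=0$, $\Psi(u)\ge u$, and $\Psi(tu)\le t\Psi(u)$ for $t\ge1$. We use three elementary facts.

First, the Jordan decomposition and the layer-cake formula give
$$\Big|\int\varphi\,d\sigma\Big|\le\|\varphi\|_V\|\sigma\|_K.\tag{A.1}$$

Second, let $\sigma\ge0$ satisfy $\sigma(E)\le C\Psi(P(E))$ for all Borel $E$. The layer-cake formula and Jensen's inequality give
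$$\int\varphi\,d\sigma\le C\Psi\Big(\int\varphi\,dP\Big)\quad\text{for }0\le\varphi\le1.\tag{A.2}$$

Third, translating a nonnegative measure $\sigma$ by $\Delta$ changes it in $\|\cdot\|_K$ by at most $2\sup_{|I|\le\Delta}\sigma(I)$.

### A.1 Proofs of the Translation Inequalities

**Lemma A.1.** *Let $U$ be $\mathbb R$ or $[c,\infty)$, and let $f\in\mathcal C_s(U)$ vanish outside $[0,1]$. Put $G=2\sum_{a\in\mathcal A}\Delta^a|f^{(a)}|/a!$. Then:*

*(i) $f(x\pm\Delta)\le G(x)+2L\Delta^s$ whenever $[x-\Delta,x+\Delta]\subset U$;*

*(ii) $\int_EG\le C\Psi(\int_Ef)$ for every Borel $E\subset U$.*

*Proof.* Since $f\ge0$, each of $f(x\pm\Delta)$ is at most their sum. The odd terms cancel in the Taylor expansion of that sum, which proves (i). For (ii), it suffices to show that
$$\int_E|f^{(a)}|\le C\Big(\int_Ef\Big)^{1/(a+1)},\qquad1\le a<s.$$

The function $\varphi=f^{(a)}$ is $L$-Lipschitz, and $\varphi(1)=0$. Bisect $U\cap[0,1]$ repeatedly, and call a resulting closed interval $J$ *good* if $\min_J|\varphi|\ge L|J|$. The initial interval is not good. The maximal good intervals cover $\{\varphi\ne0\}$ and have disjoint interiors. The parent of each is not good, so on each of them
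$$L|J|\le|\varphi|\le4L|J|.$$

Fix such a $J$ with $|E\cap J|>0$. Put
$$\ell=\frac{|E\cap J|}{2a},\qquad t=\frac{L|J|\ell^a}{2(a+1)!},\qquad S=\{x\in J:f(x)\le t\}.$$
If $|S|>a\ell$, a greedy choice gives $a+1$ points of $S$ with spacings at least $\ell$. The divided difference of $f$ at these points is at most $(a+1)t\ell^{-a}=L|J|/(2\,a!)$ in absolute value. But it equals $\varphi(\xi)/a!$ for some $\xi\in J$, a contradiction. Hence $|S|\le|E\cap J|/2$, and
$$\int_{E\cap J}f\ge C^{-1}|J|\,|E\cap J|^{a+1}.$$
Since $\sum_J|J|\le1$, Hölder's inequality yields
$$\int_E|\varphi|\le4L\sum_J|J|\,|E\cap J|\le4L\Big(\sum_J|J|\,|E\cap J|^{a+1}\Big)^{\frac1{a+1}}\le C\Big(\int_Ef\Big)^{\frac1{a+1}}.\qquad∎$$

**Lemma A.2.** *In either class there are nonnegative measures $\mu'$ and $\nu'$ such that, for all Borel $E$,*
$$\mu'(E)\le C\Psi(P_0(E)),\qquad\|\mu-\mu'\|\le C\Delta^s,\qquad\|\mu-\mu'\|_K\le C\Delta^{s+1},$$
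$$\nu'(E)\le C\Psi(\Psi(P_1(E))),\qquad\|\nu-\nu'\|_K\le C\{\omega+\Psi(\Delta^{s+1})\}.$$

*Proof.* The idea is to leave the low-density part of each measure untranslated. For $j=0,1$, let $h_j=\min\{f_j,2L\Delta^s\}$, and let $G_j$ be the function that Lemma A.1 associates with $f_j$.

The density of $\mu$ is $f_0(x+\Delta)$. Give $\mu'$ the density
$$(f_0-h_0)(x+\Delta)+h_0(x)\le G_0(x)+f_0(x).$$
Lemma A.1(ii) gives the first claim. The difference $\mu-\mu'$ has density $h_0(\cdot+\Delta)-h_0$, which gives the next two. These claims use only Assumption 2.1, and they imply Lemma 2.1.

Let $\pi$ and $\pi'$ be the restrictions to $[c,\infty)$ of $\int Q(\cdot\mid x)\mu(dx)$ and $\int Q(\cdot\mid x)\mu'(dx)$. Thus $\nu$ is $\pi$ translated by $\Delta$. In general, $\|\pi-\pi'\|_K\le\|\mu-\mu'\|$. For a monotone response, $Q(I\mid\cdot)$ is a difference of two nondecreasing $[0,1]$-valued functions, so (A.1) gives $\|\pi-\pi'\|_K\le3\|\mu-\mu'\|_K$. In either case, $\|\pi-\pi'\|_K\le C\omega$. Applying (A.2) to $Q(E\mid\cdot)$ gives
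$$\pi'(E)\le C\Psi(P_1(E)).$$

Split $\pi'=\pi_1+\pi_2$, where $d\pi_2=(h_1/f_1)\,d\pi'$. This is well defined because $\pi'\ll P_1$. Define $\nu'(E)=\pi_1(E-\Delta)+\pi_2(E)$. For an interval with $|I|\le\Delta$, (A.2) gives
$$\pi_2(I)\le C\Psi\Big(\int_{I\cap[c,\infty)}h_1\Big)\le C\Psi(\Delta^{s+1}).$$
This proves the bound on $\|\nu-\nu'\|_K$.

Finally, Lemma A.1(i) gives $(f_1-h_1)(r)\le G_1(r+\Delta)$ for $r\ge c$. By (A.2) and Lemma A.1(ii),
$$\pi_1(E-\Delta)\le C\Psi\Big(\int_{E\cap[c,\infty)}G_1\Big)\le C\Psi(\Psi(P_1(E))).$$
The same bound holds for $\pi_2(E)\le\pi'(E)$, since $u\le\Psi(u)$. ∎

### A.2 Useful Lemmas for the Upper Bounds

**Lemma A.3.** *Let $\Gamma$ be $\Psi$ or $\Psi\circ\Psi$. Let $P$ be a probability measure, and let $\sigma\ge0$ satisfy $\sigma(E)\le C\Gamma(P(E))$ for all Borel $E$. Then some bounded $\rho\ge0$ satisfies*
$$\|\sigma-\rho P\|+n^{-1/2}\|\rho\|_{L^2(P)}\le C\{n^{-1/2}+\Gamma(1/n)\}.$$

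*Proof.* By (3.2), we may replace $\Gamma$ by a finite sum $u+\sum_jc_ju^{p_j}$ with $0<p_j\le1/3$. Let $q=d\sigma/dP$ and $q^*(u)=\inf\{t\ge0:P(q>t)\le u\}$.

If $0\le t<q^*(u)$, then $v=P(q>t)>u$ and $tv\le C\Gamma(v)$. Because $\Gamma(v)/v$ is nonincreasing, it follows that $q^*(u)\le C\Gamma(u)/u$.

Take $\rho=q\,\mathbb 1\{q\le q^*(1/n)\}$. The discarded mass is at most $C\Gamma(1/n)$, and
$$\frac1n\int\rho^2\,dP\le C\Gamma(1/n)^2+\frac Cn\int_{1/n}^1\frac{\Gamma(u)^2}{u^2}\,du\le C\{n^{-1}+\Gamma(1/n)^2\}.$$
The last step uses $n^{-1}\int_{1/n}^1u^{2p-2}\,du\le3n^{-2p}$ for $p\le1/3$. ∎

**Lemma A.4.** *For independent real pairs $(\xi_i,V_i)$, the measure $\sigma=\sum_i\xi_i\delta_{V_i}$ satisfies*
$$\mathbb E\|\sigma-\mathbb E\sigma\|_K\le8\Big(\sum_i\mathbb E\xi_i^2\Big)^{1/2}.$$
*Consequently, if $V_1,\dots,V_n$ are i.i.d. from $P$ and independent of $\hat\sigma$, then for every $\rho\in L^2(P)$,*
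$$\mathbb EB(\hat\sigma,V)\le\mathbb E\|\hat\sigma-\rho P\|_K+9n^{-1/2}\|\rho\|_{L^2(P)}.\tag{A.3}$$

*Proof.* Symmetrization with random signs costs a factor of 2. Given the data, order the terms by $V_i$. The sum over an interval is a difference of two partial sums, which costs another 2. Doob's $L^2$ inequality gives the last factor of 2. For (A.3), insert $w_i=\rho(V_i)/n$ in (3.1). ∎

**Lemma A.5.** *Let $e=\|\hat\nu-\nu\|_K+\|\hat\lambda-\lambda\|_K$. In either class, the corresponding $\hat M$ satisfies $\mathbb Ee\le C(r_n+\omega)$.*

*Proof.* Let $\rho$ be given by Lemma A.3 for $\mu'$ and $P_0$.

**Step 1: Monotone response.** Write $B=B(\hat\mu,X)$. By (A.3) and Lemmas A.2–A.4,
$$\mathbb EB\le C\{n^{-1/2}+\Delta^{s+1}+\Psi(1/n)\}.$$
Condition on fold 2 and the baselines in fold 1. The conditional means of $\hat\nu(I)$ and $\hat\lambda(I)$ have the form $\sum_i\alpha_i\varphi(X_i)$, and their targets are $\int\varphi\,d\mu$. Here $\varphi(x)$ is, respectively,
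$$Q((I-\Delta)\cap[c,\infty)\mid x)\quad\text{or}\quad\mathbb 1\{x+\Delta\in I\}\,Q([c,\infty)\mid x).$$
In both cases $\|\varphi\|_V\le3$. By (A.1) and Lemma A.4,
$$\mathbb Ee\le6\,\mathbb E(B+\|\hat\mu-\mu\|_K)+16\,\mathbb EB\le Cr_n.$$

**Step 2: Unrestricted response, sampling error.** For a measure $\sigma$, define its cell average
$$\bar\sigma=\sum_j\sigma(I_j)P_0(\cdot\mid I_j).$$
Averaging is linear and does not increase $\|\cdot\|$.

Given fold 1, $\hat M$ is the empirical measure of $n$ independent draws from $M_1=\sum_j\mu(I_j)\delta_{(X_j^*,R_j^*)}$. Given the even-ranked baselines, the pairs $(X_j^*,R_j^*)$ are independent with laws $P_0(dx\mid I_j)Q(dr\mid x)$. So $M_1$ has conditional mean $\bar\mu(dx)Q(dr\mid x)$. Applying Lemma A.4 at both stages gives
$$\mathbb Ee\le16n^{-1/2}+16\,\mathbb E\Big(\sum_j\mu(I_j)^2\Big)^{1/2}+2\,\mathbb E\|\bar\mu-\mu\|.$$

Let $I(x)$ be the cell containing a fixed point $x$. It extends at most to the second sample point on each side of $x$. The second smallest of $2n-1$ uniform variables has mean $1/n$, so $\mathbb EP_0(I(x))\le2/n$. By the triangle and Cauchy–Schwarz inequalities,
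$$\Big(\sum_j\mu(I_j)^2\Big)^{1/2}\le\|\mu-\rho P_0\|+\Big(\int\rho(x)^2P_0(I(x))\,P_0(dx)\Big)^{1/2}.$$
The expectation of the right side is at most $C(\Delta^s+r_n)$.

**Step 3: Unrestricted response, bias.** Put $k=\min\{s,2\}$, $h=n^{-1/(k+1)}$ and $u=h^k=1/(nh)$. Taylor's theorem gives a piecewise affine function $p$ on $[-1,2]$, with at most $C/h$ pieces, such that
$$f_0+Lu\le p\le f_0+3Lu.$$
Let $q(x)=p(x+\Delta)/p(x)$ on $[-1,1]$, and $q=0$ elsewhere. On $[-1,1]$,
$$qf_0-f_0(\cdot+\Delta)=(p-f_0)(\cdot+\Delta)\,\frac{f_0}p-\Big(1-\frac{f_0}p\Big)f_0(\cdot+\Delta).$$
The first term integrates to at most $Cu$. Also $\int(1-f_0/p)\,dP_0\le Cu$, so Lemma A.2 and (A.2) control the second. Hence
$$\|\mu-qP_0\|\le C\{\Delta^s+\Psi(u)\}.$$

For $t>0$, the set $S_t=\{q>t\}$ is a union of at most $C/h$ intervals, because $p(x+\Delta)-tp(x)$ is piecewise affine. Averaging changes $\mathbb 1_{S_t}P_0$ only in cells that contain an endpoint of $S_t$. The expected norm of the change is therefore at most $C/(nh)=Cu$. It is also at most $2P_0(S_t)$. Integrating over $t$ gives
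$$\mathbb E\|\overline{qP_0}-qP_0\|\le C\int_0^\infty\min\{P_0(S_t),u\}\,dt=C\int_Eq\,dP_0,$$
where $E$ is a set of $P_0$-measure $u$ on which $q$ takes its largest values. The last integral is at most $\mu(E)+\|\mu-qP_0\|$. Lemma 2.1 now gives
$$\mathbb E\|\bar\mu-\mu\|\le C\{\Delta^s+\Psi(u)\}.$$

It remains to check that $\Psi(u)\le Cr_n$. If $s\le2$, then $\Psi(u)=u\le n^{-1/2}$. If $s\ge3$, then $u=n^{-2/3}$, and there are two cases. For $\Delta\ge n^{-1/6}$, we have $u\le\Delta^2n^{-1/3}\le\Psi(1/n)$. For $\Delta<n^{-1/6}$, every term of $\Psi(u)$ is at most $n^{-5/9}$. ∎

**Lemma A.6.** *In either class, $\mathbb E|\widehat{ATT}-ATT|\le C(r_n+\omega)$.*

*Proof.* Let $B_1,B_2,B_3$ be the values of $B$ for the three sets of outcome weights. By (A.3) and Lemmas A.2, A.3 and A.5, $\mathbb EB_1\le C(r_n+\omega)$. Since $\lambda\le P_0\le L\tilde P_0$, (A.3) also gives $\mathbb EB_j\le\mathbb Ee+Cn^{-1/2}$ for $j=2,3$.

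Condition on folds 1 and 2 and the values $R_i$ in fold 3. Then $\sum_iw_i^{(1)}\{Y_{i1}-m_1(R_i)\}$ has conditional second moment at most $B_1^2$. By (A.1),
$$\Big|\sum_iw_i^{(1)}m_1(R_i)-\int m_1\,d\nu\Big|\le L(B_1+e).$$
The other two sums in $\hat N$ are handled in the same way, conditioning on baselines. Also $|\hat D-D|\le e$. Therefore $e'=|\hat N-N|+2|\hat D-D|$ satisfies $\mathbb Ee'\le C(r_n+\omega)$.

Since $ATT\in[-2,2]$, the definition of $\widehat{ATT}$ gives
$$D\,|\widehat{ATT}-ATT|\le|\hat N-\widehat{ATT}\,\hat D|+e'\le|\hat N-ATT\,\hat D|+e'\le2e'.$$
The claim follows from $D\ge1/L$. ∎

### A.3 Proofs of the Lower Bounds

Call two models *$d$-confusable* if their ATTs differ by at least $d$ and their sample laws assign every event probabilities within $1/4$ of each other. For any class $\mathcal P$ containing such a pair, Le Cam's inequality gives
$$\mathcal R_n(\mathcal P)\ge3d/8.\tag{A.4}$$

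Put $\eta=(1-c)/8$ and $z=c+3\eta$. Fix the following probability densities, where the constants $k_a$ and $k_*$ are positive.

- $\beta_-$, $\beta_+$ and $\phi$ are infinitely differentiable, with supports in $(0,c)$, $(z+3\eta,1)$ and $(0,1)$, respectively.
- For even $a\ge0$, $\chi_a$ is infinitely differentiable, symmetric about $z$ and supported in $[z-2\eta,z+2\eta]$. It equals $k_a(x-z)^a$ on $[z-\eta,z+\eta]$.
- $\chi_*$ is supported in $[z-2\eta,z]$ and infinitely differentiable except at $z$. It equals $k_*(z-x)^s$ on $[z-\eta,z]$.

For large $L_0$, all mixtures of these densities used below belong to $\mathcal C_s(\mathbb R)$. In every construction, $\tilde P_0=P_0$, untreated outcomes are zero, and $m_1$ vanishes below $c$. The constant $\varepsilon>0$ is small and depends only on $(s,c)$. We write $F_j$ for the distribution function of $P_j$.

**Lemma A.7.** *Let $a,b\in\mathcal A$. The class $\mathcal P_s^\uparrow$ contains:*

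*(i) a $d$-confusable pair with $d\ge C^{-1}\Delta^{a+b/(a+1)}n^{-1/((a+1)(b+1))}$;*

*(ii) an observationally equivalent pair whose ATTs differ by at least $C^{-1}\Delta^{a+(s+1)/(a+1)}$.*

*Within each pair only $m_1$ varies, and it is nondecreasing.*

*Proof.* Let $f_1=\frac38\beta_-+\frac14\chi+\frac38\beta_+$. We choose $\chi$ and an interval $E=(e_1,e_2]$, and we put $v=P_1(E-\Delta)$.

For (i), take $\chi=\chi_b$ and $E=(z-\delta,z]$, with $\delta=(\varepsilon/n)^{1/(b+1)}$. For small $\varepsilon$ and $\Delta_0$, we have $\delta+\Delta\le\eta$ and
$$4nP_1(E)\le\tfrac14,\qquad v\ge\tfrac14k_b\,\delta\Delta^b.$$
For (ii), take $\chi=\chi_*$ and $E=(z,z+\Delta]$. Then $P_1(E)=0$ and $v\asymp\Delta^{s+1}$.

In both cases, let $t=F_1(e_1-\Delta)\in[3/8,5/8]$, and set
$$f_0=(t-\tfrac18)\beta_-+\tfrac14\chi_a+(\tfrac78-t)\beta_+.$$
Then $F_0(z)=t$. Let $Q(\cdot\mid x)$ be the point mass at
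$$T(x)=\inf\{r\in[0,1]:F_1(r)\ge F_0(x)\}.$$
This response is monotone, and $T(X)$ has density $f_1$. Since $T(x)\ge c$ for $x>z$, we have $D\ge7/8-t\ge1/4$.

Define $h$ by $F_0(z+h)=t+v$. Because $v\le C|E|$, small $\varepsilon$ and $\Delta_0$ ensure that $h+\Delta\le\eta$ and $h\asymp v^{1/(a+1)}$. The map $T$ sends $(z,z+h]$ into $E-\Delta\subset[c,\infty)$. Therefore
$$\nu(E)\ge P_0\big((z+\Delta,z+\Delta+h]\big)\ge\tfrac14k_a\,h\Delta^a\ge C^{-1}\Delta^av^{1/(a+1)}.$$

Let $Y_1=m_1(R)$, with $m_1=\mathbb 1\{r>e_1\}$ in one model and $m_1=\mathbb 1\{r>e_2\}$ in the other. The ATTs differ by $\nu(E)/D\ge\nu(E)$. The two samples coincide unless some $R_i$ falls in $E$. That event has probability at most $1/4$ in (i), and zero in (ii). ∎

**Lemma A.8.** *The class $\mathcal P_s^{\rm sm}$ contains:*

*(i) a $C^{-1}n^{-1/2}$-confusable pair in $\mathcal P_s^\uparrow$, in which only a nondecreasing $m_1$ varies;*

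*(ii) an observationally equivalent pair whose ATTs differ by at least $C^{-1}\Delta^s$;*

*(iii) a $C^{-1}\Delta^4n^{-1/3}$-confusable pair.*

*Proof.* In all three constructions, $X$ and $R$ are independent. For (i) and (ii), take $f_1=(\beta_-+\beta_+)/2$. Fix a smooth nondecreasing $m$ that equals 0 on $(-\infty,z+2\eta]$ and 1 on $[z+3\eta,\infty)$.

(i) Take $f_0=\beta_+$ and $Q\equiv P_1$. Let $Y_1$ be Bernoulli with mean $p\,m(R)$, so that $D=1/2$ and $ATT=p$. The sample laws for $p=1/2+\varepsilon n^{-1/2}$ and $p=1/2$ have Kullback–Leibler divergence at most $16\varepsilon^2$. Pinsker's inequality gives the claim.

(ii) We may assume $\Delta>0$. Put $J=\lfloor c/(2\Delta)\rfloor$ and $v=J\Delta^{s+1}\asymp\Delta^s$, and let
$$f_0(x)=\Delta^s\sum_{j=1}^J\phi(x/\Delta-2j+1)+(1-v)\beta_+(x).$$
Its derivatives up to order $s$ are bounded uniformly in $\Delta$. The set
$$S=\bigcup_{j=1}^J\big((2j-2)\Delta,\,(2j-1)\Delta\big)$$
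has $P_0(S)=0$ and $\mu(S)=v$. Take $Y_1=m(R)$, and $Q(\cdot\mid x)=P_1$ for $x\notin S$. For $x\in S$, give $Q(\cdot\mid x)$ the density $\chi_*$ in one model and $\beta_+$ in the other. The observed laws agree. Both models have $D=(1+v)/2$, and their numerators differ by $v$.

(iii) Take $f_0=\beta_+$, $f_1=\frac38\beta_-+\frac14\chi_4+\frac38\beta_+$ and $Q\equiv P_1$, so that $D=5/8$. Fix a smooth nondecreasing $\bar m$ that equals 0 below $c$ and $1/2$ above $z-\eta$. With $\delta=\varepsilon n^{-1/9}$, let $Y_1$ be Bernoulli with mean
$$\bar m(R)\quad\text{or}\quad\bar m(R)+\varepsilon\delta^2\phi\big((z-R)/\delta\big).$$
Both regressions have uniformly bounded second derivatives. The divergence between the sample laws is at most $Cn\varepsilon^2\delta^9\le C\varepsilon^{11}$, so Pinsker's inequality applies. On the support of the perturbation, $\nu$ has density $f_1(r-\Delta)\ge k_4\Delta^4/4$. The ATTs therefore differ by at least $\varepsilon\delta^3k_4\Delta^4/4\asymp\Delta^4n^{-1/3}$. ∎

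### A.4 Proofs of the Remaining Results

*Proof of Theorem 1.* Lemmas A.7(ii) and A.8(ii) give the lower bounds. Conversely, $\widehat{ATT}$ has the same law under two observationally equivalent models. By Lemma A.6, their ATTs differ by at most $C(r_n+\omega)$ for every $n$. Let $n\to\infty$. ∎

*Proof of Corollary 3.1.* Each term of the rate must be $O(n^{-1/2})$. The term $\Delta^s$ requires the exponent $1/(2s)$. The term $\Delta^{\kappa_s}$ requires $1/(2\kappa_s)$. This equals $1/4$, $1/6$ and $3/20$ for $s=1,2,3$, and is at most $3/22$ for $s\ge4$.

In (3.2) with $u=1/n$, the term $(a,b)\ne(0,0)$ requires
$$\gamma_{ab}=\frac{(a+1)(b+1)-2}{2(b+1)(a^2+a+b)}.$$
We have $\gamma_{02}=\gamma_{20}=1/12$, $\gamma_{22}=7/48$ and $\gamma_{24}=13/100$. Every other pair has $a+b/(a+1)\ge4$, so $\gamma_{ab}\le1/8$. The pair $(2,2)$ is present exactly when $s\ge3$. Taking the largest required exponent gives the table. ∎

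*Proof of Proposition 3.1.* For $s\le3$, we have $\Psi(u)\le u+\Delta^2u^{1/3}\mathbb 1\{s=3\}\le C(u+\Delta^s)$. Hence $r_n\le C(n^{-1/2}+\Delta^s)$, and Lemma A.6 gives the upper bound. The lower bounds follow from Lemma A.8 and (A.4). ∎

*Proof of Proposition 3.2.* Coverage follows from Lemma A.6 and Markov's inequality. By Lemmas A.7 and A.8, the class contains a $d$-confusable pair with $d\ge C^{-1}(r_n+\omega)$. Under either member, a uniformly valid interval contains both ATTs with probability at least $1-2\alpha-1/4\ge1/4$. Its expected length is therefore at least $d/4$. ∎

## References

Abadie, A., and G. W. Imbens (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Angrist, J. D., and M. Rokkanen (2015). Wanna get away? Regression discontinuity estimation of exam school effects away from the cutoff. *Journal of the American Statistical Association* 110, 1331–1344.

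Armstrong, T. B., and M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 1141–1177.

Carbery, A., M. Christ, and J. Wright (1999). Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society* 12, 981–1015.

Díaz, I., and M. van der Laan (2012). Population intervention causal effects based on stochastic interventions. *Biometrics* 68, 541–549.

Dong, Y., and A. Lewbel (2015). Identifying the effect of changing the policy threshold in regression discontinuity models. *Review of Economics and Statistics* 97, 1081–1092.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

*Extrapolation beyond overlap: Minimax risk and model sensitivity.* Preprint, arXiv:2612.45279.

Ghisi, M., and M. Gobbino (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Annali della Scuola Normale Superiore di Pisa* 12, 1001–1021.

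Haneuse, S., and A. Rotnitzky (2013). Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine* 32, 5260–5277.

Imai, S., K. Nishida, and Y. Okamoto (2026). Evaluating threshold policies in randomized threshold designs: A cautionary tale for regression discontinuity designs. arXiv:2610.02938.

Khan, S., M. Saveski, and J. Ugander (2023). Off-policy evaluation beyond overlap: Partial identification through smoothness. arXiv:2305.11812.

Khan, S., and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Koo, T., E. A. Stuart, K. E. Rudolph, and C. H. Miles (2026). Causal effects of modified treatment policies under positivity violations: Partial identification and inference. arXiv:2608.23971.

Lee, D. S. (2008). Randomized experiments from non-random selection in U.S. House elections. *Journal of Econometrics* 142, 675–697.

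Liao, M. (2025). Treatment effects in the regression discontinuity model with counterfactual cutoff and distorted running variables. arXiv preprint, November 2025.

Schindl, K., S. Shen, and E. H. Kennedy (2024). Incremental effects for continuous exposures. arXiv:2409.11967.

Yomdin, Y. (2013). Remez-type inequality for smooth functions. arXiv:1306.3641.
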